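\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}

\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}

\title{Normalization, Generalized Belief Propagation and the Convergence of the Cluster Variation Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cluster variation method refines the Bethe approximation by using larger clusters, and generalized belief propagation (GBP) is a standard way to compute it. We ask whether damped GBP converges for weak interactions, as belief propagation does, and whether the approximation becomes exact when the cluster is a growing cube. Our approach rests on the linear recursion followed by the normalization constants of the messages, copies of which act on the beliefs themselves. We show that these copies can make GBP unstable for every damping, even with independent variables. For cubes of side $n$ in $\mathbb Z^d$ they are contracting. Above a temperature that depends neither on $n$ nor on the volume, GBP then converges geometrically to a strict local minimum of the Kikuchi free energy, and the errors on the marginals and on the free energy per site are exponentially small in $n$. In contrast, for $d\ge3$ the global minimum per site tends to $-\infty$ with $n$, at every temperature.
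\end{abstract}

\section{Introduction}

Consider variables $x_i\in\{1,\ldots,q\}$, $q\ge2$, indexed by a finite set $\V$, with joint law
\begin{equation}\label{eq:joint}
p(x)=\frac1Z\,e^{H(x)}\prod_{i\in\V}\phi_i(x_i),
\end{equation}
where the $\phi_i$ are positive probability vectors. We write $\E_W$ for the average over the variables $x_i$, $i\in W$, under the laws $\phi_i$. Any function $g$ is the sum over $S\subseteq\V$ of its \emph{components}
\[
g_S=\prod_{i\in S}(\Id-\E_i)\prod_{i\notin S}\E_i\;g .
\]
The component $g_S$ depends only on $x_S$ and is centered in each of these variables. The components $h_S$ of $H$ form the \emph{interaction} $h$, and we take $h_\emptyset=0$.

The cluster variation method of \citet{Kik} estimates the marginals of $p$ from a free energy built on a family of overlapping clusters. Its stationary points are the fixed points of the generalized belief propagation (GBP) algorithm \citep{YFW1,YFW2}. The method is reviewed by \citet{Pel}, and recent uses include tensor network contraction \citep{TSK} and large clusters for the Ising model in two and three dimensions \citep{Had}. Two basic questions about it have, to our knowledge, remained open.

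The first one concerns the algorithm. Belief propagation (BP) converges on any graph when the interaction is weak \citep{TaJo,Ihler,MoKa}. For GBP, damping is recommended on empirical grounds, and stability has been examined for the plaquette approximation \citep{Dom,WaZh}. The available convergence proofs use a double loop or a convex free energy \citep{Hes,Mel}. Does damped GBP itself converge for weak interactions?

The second one concerns the approximation, which is expected to become exact as the clusters grow \citep{KiBr}. \citet{Sch} proved this for the minimal free energy along a particular sequence of clusters in two dimensions. For cubic clusters we know of no proof in dimension $d\ge3$, at any finite temperature, and of no rate in any dimension $d\ge2$.

We approach both questions through an idea of \citet{MLF}. They observe that the logarithms of the normalization constants of BP follow a linear recursion, whose matrix depends only on the graph. This matrix is expanding when there is more than one cycle. It is nevertheless harmless, because the beliefs evolve in a quotient space, introduced by \citet{MoKa}, where the constants vanish. In GBP, the analogous recursion appears once for every subset of a cluster, and normalization removes only one of these copies. The other copies decide whether the algorithm converges. On some families of clusters they are expanding for every damping, so the first question has a negative answer in general. For cubes they contract at a rate independent of the size of the cube, which gives a positive answer to both questions at high temperature.

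Section~\ref{sec:algo} defines GBP and its dynamic in the quotient space. Section~\ref{sec:stab} relates local stability to normalization. Convergence for cubic clusters is proved in Section~\ref{sec:conv}. Section~\ref{sec:var} bounds the error of the limit, and shows that the global minimum of the free energy cannot be used in its place. Section~\ref{sec:concl} lists what remains open.

\section{The generalized belief propagation algorithm}\label{sec:algo}

Let $\R$ be a family of nonempty subsets of $\V$, called regions, which covers $\V$ and is closed under nonempty intersection. A nonempty set $S$ is \emph{covered} if it lies in some region, and $[S]$ then denotes the smallest such region. We assume that $h_S=0$ unless $S$ is covered. The counting numbers $c_R$ are defined by
\begin{equation}\label{eq:count}
\sum_{R\supseteq B}c_R=1,\qquad B\in\R .
\end{equation}
With $\phi_R=\prod_{i\in R}\phi_i$ and $H_R=\sum_{S\subseteq R}h_S$, the Kikuchi free energy is
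\begin{equation}\label{eq:F}
F(b)=\sum_{R\in\R}c_R\sum_{x_R}b_R(x_R)\Bigl(\log\frac{b_R(x_R)}{\phi_R(x_R)}-H_R(x_R)\Bigr).
\end{equation}
It is considered on the \emph{consistent} families of probability laws, those for which $b_R$ is a marginal of $b_P$ whenever $R\subseteq P$.

There is an arc $P\to R$, with head $R$, when $R\subsetneq P$ and no region lies strictly between them. Each arc $e$ carries a positive message, a function of the variables of its head, and we work with its logarithm $\mu_e$. Let $I(R)$ be the set of arcs $P\to D$ such that $D\subseteq R$ and $P\not\subseteq R$. The beliefs are
\begin{equation}\label{eq:belief}
b_R\propto\phi_R\,e^{\beta_R},\qquad \beta_R=H_R+\sum_{e\in I(R)}\mu_e .
\end{equation}
The parent-to-child rule of \citet{YFW1} defines new messages $\hat\mu$ through one equation for each arc $P\to R$:
\begin{equation}\label{eq:rule}
\sum_{e\in I(R)\setminus I(P)}\hat\mu_e
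=\log\E_{P\setminus R}\exp\Bigl(H_P-H_R+\sum_{e\in I(P)\setminus I(R)}\mu_e\Bigr).
\end{equation}
Apart from $P\to R$ itself, the arcs on the left have heads strictly inside $R$. The system is thus triangular, and is solved from the smallest regions upwards. One step of GBP with damping parameter $\alpha\in(0,1]$ is
\begin{equation}\label{eq:step}
\mu_e\gets(1-\alpha)\mu_e+\alpha\hat\mu_e-\log Z_e ,
\end{equation}
where the $Z_e$ are arbitrary normalization constants.

Many changes of messages other than normalization leave the beliefs intact \citep{Dom}. To factor out all of them, we introduce the \emph{potentials} and the \emph{fluxes}
\[
v_B=\sum_{S:\,[S]=B}h_S+\sum_{P\to B}\mu_{P\to B}-\sum_{B\to D}\mu_{B\to D},
\qquad j_e=\hat\mu_e-\mu_e .
\]
By the \emph{array} $v$ we mean the family of components $v_{B,S}=(v_B)_S$ with $\emptyset\ne S\subseteq B$. These M\"obius coordinates are classical \citep{An}. The description of GBP as a conservative transport of potentials, split into components, is due to \citet{Peltre}. We recall what is needed.

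\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(i)] One has $\beta_R=\sum_{B\subseteq R}v_B$. This relation puts arrays in bijection with families of positive laws $(b_R)$. The array of any set of messages satisfies
\begin{equation}\label{eq:cons}
\sum_{B\supseteq S}v_{B,S}=h_S\qquad\text{for all covered }S.
\end{equation}
\item[(ii)] The fluxes solve the triangular system
\begin{equation}\label{eq:flux}
\sum_{e\in I(R)\setminus I(P)}j_e=\log\E_{P\setminus R}\exp\sum_{B\subseteq P,\,B\not\subseteq R}v_B ,
\end{equation}
and, up to additive constants, \eqref{eq:step} reads
\begin{equation}\label{eq:transport}
v_B\gets v_B+\alpha\sum_{P\to B}j_{P\to B}-\alpha\sum_{B\to D}j_{B\to D}.
\end{equation}
The beliefs are consistent if and only if every $j_e$ is a constant function.
\item[(iii)] A positive consistent family is a stationary point of $F$ if and only if its array satisfies \eqref{eq:cons}.
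\end{enumerate}
\end{lem}

\begin{proof}
In $\sum_{B\subseteq R}v_B$, the arcs with both ends inside $R$ cancel and those of $I(R)$ remain. The bijection is M\"obius inversion. In the sum over all regions every arc cancels, whence \eqref{eq:cons}.

Subtracting $\sum_{e\in I(R)\setminus I(P)}\mu_e$, a function of $x_R$, from both sides of \eqref{eq:rule} gives \eqref{eq:flux}. Up to a constant, the right-hand side of \eqref{eq:flux} is $\log(\sum_{x_{P\setminus R}}b_P/b_R)$. By triangularity, all these functions are constant exactly when all the fluxes are.

For (iii), write a consistent family as $b_R=\phi_R(1+\sum_{\emptyset\ne S\subseteq R}\eta_S)$. The component $\eta_S$ does not depend on $R$, since it can be read on $b_{[S]}$, and the $\eta_S$ are free coordinates subject only to positivity. By \eqref{eq:count}, the gradient of $F$ for the scalar product $\sum_S\E_S[\eta_S\eta'_S]$ is $G(\eta)-h$, where
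\begin{equation}\label{eq:G}
G(\eta)_S=\sum_{R\supseteq S}c_R\Bigl(\log\frac{b_R}{\phi_R}\Bigr)_S
=\sum_{B\supseteq S}v_{B,S}\sum_{R\supseteq B}c_R=\sum_{B\supseteq S}v_{B,S}.
\end{equation}
This proves (iii).
\end{proof}

Adding constants to the potentials only adds constants to the fluxes. The array therefore evolves autonomously, whatever the normalization. By \eqref{eq:cons}, it is determined by $h$ and by its \emph{free part}
\[
y=(v_{B,S})_{B\ne[S]} .
\]
Every free part comes from some set of messages, because the regions containing a given $S$ form a connected graph. We write $y\gets T_h(y)$ for the resulting belief dynamic. The map $T_h(y)$ is real analytic in $(h,y)$, and $(T_h-\Id)/\alpha$ does not depend on $\alpha$.

By Lemma~\ref{lem:basic}, a positive stationary point of $F$ is a fixed point of $T_h$. The converse is not automatic, since nonconstant fluxes could cancel in \eqref{eq:transport}. Finally, \eqref{eq:count} and \eqref{eq:G} give
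\begin{equation}\label{eq:DG}
G(0)=0,\qquad DG(0)=\Id .
\end{equation}
For $h$ small enough, depending on $\R$, there is thus a stationary point $\eta=G^{-1}(h)$ close to the product law. We call it the \emph{weak coupling solution}.

\section{Normalization and local stability}\label{sec:stab}

\subsection{The normalization matrices}

If a constant $z_e$ is added to each $\mu_e$, then \eqref{eq:rule} shows that $\hat\mu_e$ changes by a constant $\hat z_e$, where
\begin{equation}\label{eq:A}
\sum_{e\in I(R)\setminus I(P)}\hat z_e=\sum_{e\in I(P)\setminus I(R)}z_e
\qquad\text{for each arc }P\to R .
\end{equation}
We write $\hat z=A_\emptyset z$. More generally, let $A_S$ be the matrix defined by \eqref{eq:A} on the subgraph of the regions that contain $S$.

\begin{prop}\label{prop:copies}
At $h=0$ and $\mu=0$, the Jacobian of $\mu\mapsto\hat\mu$ does not mix components, and it acts on the $S$-components of the messages through $A_S$.
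\end{prop}

\begin{proof}
The derivative of $g\mapsto\log\E_{P\setminus R}e^g$ at $0$ is $\E_{P\setminus R}$. On functions of $x_P$, this operator keeps the components $S\subseteq R$ and annihilates the others. A message has an $S$-component only if its head contains $S$. The $S$-component of the linearization of \eqref{eq:rule} is therefore \eqref{eq:A} on this subgraph.
\end{proof}

When the regions are the factors and the variables of a factor graph, $A_\emptyset$ is the matrix studied by \citet{MLF}, and all the other $A_S$ vanish. This is why normalized BP is always stable at weak coupling. In general, normalization removes $A_\emptyset$ and leaves the other copies in place.

\subsection{An unstable family of regions}

\begin{theo}\label{thm:unstable}
There is a family $\R$, with at most five variables per region, for which the following holds. For all small enough $h$, including $h=0$, and all $\alpha\in(0,1]$, the Jacobian of $T_h$ at the weak coupling solution has spectral radius greater than $1$.
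\end{theo}

\begin{proof}
Take variables labeled $0,1,2,3$, $s_m$, $t_{mk}$ and $u_{mk}$, for $1\le m\le13$ and $k=1,2$. The maximal regions are
\[
P_{mk}=\{0,1,2,s_m,t_{mk}\},\qquad \{0,t_{mk},u_{mk}\},\qquad\{0,1,3\}.
\]
Their intersections are $D_m=\{0,1,2,s_m\}$, $D=\{0,1,2\}$, $C=\{0,1\}$, $C_{mk}=\{0,t_{mk}\}$ and $O=\{0\}$. The regions inside $P_{mk}$ form two chains,
\[
P_{mk}\to D_m\to D\to C\to O\qquad\text{and}\qquad P_{mk}\to C_{mk}\to O .
\]
Let $h=0$ and consider the components $S=\{0\}$, dropping this index. Every region contains $0$, so that $A_{\{0\}}=A_\emptyset$. In the linearization of \eqref{eq:flux}, a region $B$ with a single outgoing arc sends the flux $v_B$ through it. The two remaining equations are
\begin{align*}
j_{P_{mk}\to D_m}+j_{C_{mk}\to O}&=v_{P_{mk}}+v_{C_{mk}},\\
j_{P_{mk}\to C_{mk}}+j_{C\to O}&=v_{P_{mk}}+v_{D_m}+v_D+v_C .
\end{align*}
Hence $P_{mk}$ sends $v_{P_{mk}}$ to $D_m$, and $v_{P_{mk}}+v_{D_m}+v_D$ to $C_{mk}$. By \eqref{eq:transport}, the mean of the $v_{P_{mk}}$, the mean of the $v_{D_m}$ and $v_D$ evolve autonomously under $\Id+\alpha K$, where
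\[
K=\begin{pmatrix}-2&-1&-1\\2&-1&0\\0&13&-1\end{pmatrix},\qquad
\det(\lambda\,\Id-K)=\lambda^3+4\lambda^2+7\lambda+30 .
\]
Since $4\cdot7<30$, the Routh--Hurwitz criterion gives a root with positive real part. The matrix $(DT_h-\Id)/\alpha$ at the weak coupling solution is independent of $\alpha$ and continuous in $h$. For small $h$ it thus has an eigenvalue $\lambda$ with positive real part, and $|1+\alpha\lambda|>1$ for all $\alpha>0$.
\end{proof}

The maximal regions of this example form a junction tree, so the approximation is exact there and the failure is due to the algorithm alone.

\subsection{Cubic clusters}

From now on, $\V$ is a finite box of $\mathbb Z^d$. For $n\ge2$, we take $\R=\R_n$, the family of nonempty boxes of $\V$ with at most $n$ sites per side. The counting numbers are products of one-dimensional ones. On a segment of at least $n$ sites, these are $1$ for the intervals of $n$ sites, $-1$ for the overlaps of two consecutive such intervals, and $0$ otherwise. Thus $F$ is Kikuchi's free energy with the cube of side $n$ as basic cluster, and $[S]$ is the bounding box of $S$.

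For each of the $2d$ directions $f$, let $f(B)$ be the outermost layer of the box $B$ in that direction, which we call a face, and let $B^f=B\setminus f(B)$. The arcs are the pairs $B\to B^f$ with $B^f\ne\emptyset$. If $R=P^f$ and $B\subseteq P$ is not contained in $R$, then $B\cap R=B^f$. Consequently
\begin{equation}\label{eq:boxes}
I(R)\setminus I(P)=\{B\to B^f:\ B\subseteq P,\ B\not\subseteq R,\ B^f\ne\emptyset\}.
\end{equation}
Let $k(B,S)$ be the number of faces of $B$ that $S$ does not meet. It vanishes only for $B=[S]$.

\begin{prop}\label{prop:linear}
At $h=0$ and $y=0$, the linearized fluxes are $(j_{B\to B^f})_S=v_{B,S}$ for $\emptyset\ne S\subseteq B^f$. The Jacobian $L$ of $T_0$ is given by
\begin{equation}\label{eq:L}
(Ly)_{B,S}=\bigl(1-\alpha k(B,S)\bigr)y_{B,S}+\alpha\sum_{P\to B}y_{P,S}.
\end{equation}
\end{prop}

\begin{proof}
Let $\emptyset\ne S\subseteq R=P^f$. By \eqref{eq:boxes}, the $S$-components of the two sides of the linearization of \eqref{eq:flux} are sums over the same boxes, those with $S\subseteq B\subseteq P$ and $B\not\subseteq R$. The stated fluxes therefore solve the system, and \eqref{eq:L} follows from \eqref{eq:transport}.
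\end{proof}

The matrix $L$ is triangular, with eigenvalues of the form $1-\alpha k$, $1\le k\le2d$. The value $k=2d$ occurs as soon as a cube of side $3$ is a region, and GBP is then unstable for $\alpha>1/d$. For $\alpha\le1/(2d)$, $L$ describes a Markov chain that peels the faces of $B$ until it reaches $[S]$.

\section{Convergence for cubic clusters}\label{sec:conv}

Proposition~\ref{prop:linear} gives stability in a neighborhood of $h=0$, but this neighborhood might shrink as $n$ grows. We now show that it does not.

\subsection{Convergence of the beliefs}

Let $\ell(B)$ be the $\ell^1$-diameter of the box $B$, which decreases by $1$ along each arc. For $\omega\ge2$, set
\[
\|v\|_\omega=\max_{i\in\V}\ \sum_{B}\ \sum_{S:\ i\in S\subseteq B}3^{|S|}\,\omega^{\ell(B)}\,\|v_{B,S}\|_\infty .
\]
A free part is viewed as an array that vanishes at the indices $([S],S)$, and an interaction as an array that vanishes elsewhere. In particular $\|h\|_\omega$ does not depend on $n$.

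Let $v$ and $v'$ be arrays with free parts $y,y'$ and beliefs $b,b'$, which satisfy \eqref{eq:cons} for interactions $h,h'$. Then
\begin{align}
\|v-v'\|_\omega&\le\|h-h'\|_\omega+\tfrac32\|y-y'\|_\omega,\label{eq:vy}\\
\|\log(b_R/b'_R)\|_\infty&\le|R|\,\|v-v'\|_\omega.\label{eq:bv}
\end{align}
The first bound holds because $\omega^{\ell([S])}\le\frac12\omega^{\ell(B)}$ for $B\ne[S]$. For the second one, $\beta_R-\beta'_R$ is within $|R|\,\|v-v'\|_\omega/3$ of a constant, and normalizing at most doubles this error.

The next lemma controls the nonlinear part of the fluxes. Its constants do not depend on $n$, $q$, $\omega$, $\V$ or $\phi$.

\begin{lem}\label{lem:nonlin}
For each direction $f$ there is a map $N_f$ from the arrays with $\|v\|_\omega\le1/5$ to arrays, such that
\[
(j_{P\to P^f})_S=v_{P,S}+N_f(v)_{P,S}\qquad\text{for }\emptyset\ne S\subseteq P^f,
\]
and the other entries of $N_f(v)$ vanish. If $\|v\|_\omega,\|v'\|_\omega\le r\le1/5$, then
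\[
\|N_f(v)\|_\omega\le r^2/2,\qquad\|N_f(v)-N_f(v')\|_\omega\le2r\|v-v'\|_\omega .
\]
\end{lem}

\begin{proof}
See Appendix~\ref{app:nonlin}.
\end{proof}

\begin{prop}\label{prop:contract}
Let $0<\alpha\le1/(2d)$ and $\|h\|_\omega\le\varepsilon\le1/(50d)$. Then $T_h$ maps the ball $\|y\|_\omega\le\varepsilon/6$ into itself, and contracts it by the factor $1-\alpha/4$. On this ball, $\|v\|_\omega\le1/(40d)$.
\end{prop}

\begin{proof}
Under $L$, an entry $y_{P,S}$ keeps the fraction $1-\alpha k\ge0$ of its value, where $k=k(P,S)\ge1$. It sends the fraction $\alpha$ to at most $k$ entries, which have the same $S$ and a weight smaller by the factor $\omega$. Hence $L$ has norm at most $1-\alpha/2$.

In \eqref{eq:transport}, the term $N_f(v)_{P,S}$ appears once at $P$ and once at $P^f$, for a relative weight $1+1/\omega\le3/2$. There are $2d$ directions. For two arrays as in \eqref{eq:vy}, with norms at most $r\le1/(40d)$, Lemma~\ref{lem:nonlin} therefore yields
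\begin{align}
\|T_h(y)\|_\omega&\le(1-\tfrac\alpha2)\|y\|_\omega+\tfrac32\alpha d\,r^2,\label{eq:self}\\
\|T_h(y)-T_{h'}(y')\|_\omega&\le(1-\tfrac\alpha2)\|y-y'\|_\omega+\tfrac{3}{20}\alpha\|v-v'\|_\omega.\label{eq:lip}
\end{align}
On the ball, \eqref{eq:vy} with $v'=0$ allows $r=5\varepsilon/4\le1/(40d)$. Then $\frac32dr^2\le\frac{3}{64}\varepsilon\le\frac1{12}\varepsilon$, and \eqref{eq:self} shows that the ball is invariant. For $h'=h$, \eqref{eq:vy} and \eqref{eq:lip} give the Lipschitz constant $1-\alpha/2+9\alpha/40\le1-\alpha/4$.
\end{proof}

\subsection{From the beliefs to the messages}

For BP with the usual normalizations, convergence of the beliefs implies that of the messages \citep{MLF}. Here the messages could still drift in a direction that the beliefs do not see, and the limit would then be inconsistent. We exclude this by analytic continuation.

\begin{theo}\label{thm:conv}
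Let $\|h\|_2<1/(50d)$ and $0<\alpha\le1/(2d)$. Start GBP on $\R_n$ from constant messages. After $t$ steps, the beliefs satisfy
\[
\|\log(b^{(t)}_R/b^*_R)\|_\infty\le|R|\,(1-\alpha/4)^t,\qquad R\in\R_n,
\]
where $b^*$ is consistent and is a strict local minimum of $F$. The messages, normalized to have sum $1$, converge as well.
\end{theo}

\begin{proof}
Let $\varepsilon_0=1/(50d)$, and let $\mathcal B$ be the open ball $\|h\|_2<\varepsilon_0$ in the finite-dimensional space of interactions carried by covered sets. For $h\in\mathcal B$, Proposition~\ref{prop:contract} gives a unique fixed point $y^*(h)$ in the ball $\|y\|_2\le\varepsilon_0/6$. It lies in the interior, since $\|y^*(h)\|_2\le\|h\|_2/6$. Constant messages correspond to $y=0$, so the stated rate follows from \eqref{eq:vy} and \eqref{eq:bv}.

As $\Id-DT_h$ is invertible at $y^*(h)$, the implicit function theorem shows that $y^*$, and hence $b^*$, is real analytic on $\mathcal B$. For $h$ close to $0$, the weak coupling solution is a fixed point of $T_h$ close to $0$, so it coincides with $b^*$. The analytic functions
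\[
h\longmapsto\sum_{x_{P\setminus R}}b^*_P-b^*_R,\qquad R\subseteq P,
\]
thus vanish near $0$, and therefore on all of $\mathcal B$. So $b^*$ is consistent, and it is stationary by Lemma~\ref{lem:basic}(iii).

Let $\eta^*(h)$ be the coordinates of $b^*$. Differentiating $G(\eta^*(h))=h$ shows that the Hessian $DG(\eta^*(h))$ of $F$ is invertible throughout $\mathcal B$. It is symmetric, continuous in $h$, and equal to the identity at $h=0$ by \eqref{eq:DG}. It is therefore positive definite.

Finally, the fluxes at $b^*$ are constant by Lemma~\ref{lem:basic}(ii). Their nonconstant components, which are smooth functions of $y$, thus tend to $0$ geometrically along the iteration. Since $\mu_e$ changes by $\alpha j_e$ plus a constant at each step, the normalized messages converge.
\end{proof}

\section{Growing clusters in the variational problem}\label{sec:var}

\subsection{The minimum selected by the algorithm}

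The true marginals $p_R$ form a consistent family, so they are a fixed point of GBP for some modified interaction. To bound the error of $b^*$, it is enough to show that the modification is small.

\begin{theo}\label{thm:exact}
Let $\omega>2$ and $\|h\|_\omega<1/(50d)$. The limit $b^*$ of GBP on $\R_n$ satisfies
\[
\|\log(b^*_R/p_R)\|_\infty\le|R|\,(2/\omega)^n\quad(R\in\R_n),\qquad
|F(b^*)+\log Z|\le|\V|\,(2/\omega)^n .
\]
\end{theo}

\begin{proof}
Apply Section~\ref{sec:conv} first to the family of all boxes of $\V$, that is, with $n$ larger than every side of $\V$. Call $\bar v$ the limiting array. By \eqref{eq:cons} the belief of the region $\V$ is $p$, and by consistency all the beliefs are true marginals. Proposition~\ref{prop:contract} gives $\|\bar v\|_\omega\le1/(40d)$.

Let $v'$ be the restriction of $\bar v$ to $\R_n$. Since $\R_n$ contains the sub-boxes of its elements, $v'$ is the array of the consistent family $(p_R)_{R\in\R_n}$. Its free part $y'$ is thus a fixed point of $T_{h'}$, where, for covered $S$,
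\[
h'_S=\sum_{B\in\R_n,\ B\supseteq S}\bar v_{B,S}=h_S-\sum_{B\notin\R_n,\ B\supseteq S}\bar v_{B,S}.
\]
A box $B\notin\R_n$ has $\ell(B)\ge n$, so that $2^{\ell([S])}\le2^{\ell(B)}\le(2/\omega)^n\omega^{\ell(B)}$ for $S\subseteq B$. It follows that
\[
\|h-h'\|_2\le(2/\omega)^n/(40d).
\]
The array $v^*$ of $b^*$ and the array $v'$ both have norm $\|\cdot\|_2$ at most $1/(40d)$. Applying \eqref{eq:lip} to the two fixed points gives $\|y^*-y'\|_2\le\frac3{10}\|v^*-v'\|_2$. By \eqref{eq:vy}, we get $\|v^*-v'\|_2\le2\|h-h'\|_2$, and the first claim follows from \eqref{eq:bv}.

For the second claim, replace $h$ by $sh$ with $0\le s\le1$. Both $F(b^*)$ and $\log Z$ vanish at $s=0$. Since $b^*$ is stationary, \eqref{eq:count} gives
\[
\frac{d}{ds}\bigl(F(b^*)+\log Z\bigr)=\sum_S\sum_{x_{[S]}}\bigl(p_{[S]}-b^*_{[S]}\bigr)h_S .
\]
Two probability laws satisfy $\sum|p-b|\le\|\log(p/b)\|_\infty$, and a box satisfies $|B|\le2^{\ell(B)}$. The absolute value of the derivative is therefore at most
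\[
(2/\omega)^n\sum_S2^{\ell([S])}\|h_S\|_\infty\le(2/\omega)^n|\V|\,\|h\|_2\le(2/\omega)^n|\V| .\qedhere
\]
\end{proof}

As an illustration, let $H$ be a sum of nearest neighbor terms, each bounded by $J$ in absolute value, with arbitrary fields $\phi_i$. The components on edges are bounded by $4J$ and those on sites by $4dJ$, so that $\|h\|_\omega\le(72\omega+12)dJ\le78\,\omega dJ$. If $J<1/(8000d^2)$, we may take $\omega=1/(4000d^2J)$. The errors on the one-site marginals and on the free energy per site are then at most $(8000d^2J)^n$, for every $n\ge2$ and every volume.

\subsection{The global minimum}

The cluster variation method is usually stated as the minimization of $F$ over all consistent families. \citet{YFW2} point out that, for some families of regions, the approximate entropy is not maximal at the uniform law. For large cubes in dimension $d\ge3$ this defect is unbounded, so Theorem~\ref{thm:exact} has no analogue for the global minimum.

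\begin{theo}\label{thm:global}
Let $d\ge3$. Take a translation invariant model of finite range, of any strength, and restrict it to $\V=\{1,\ldots,N\}^d$. There is a constant $C$ such that, for all $n$ exceeding the range,
\[
\limsup_{N\to\infty}\frac{\min_bF(b)}{N^d}\le C-\Bigl((n-1)^2-2\lceil\log_2(3n)\rceil\Bigr)\log2 .
\]
\end{theo}

\begin{proof}
We evaluate $F$ on the marginals of a translation invariant field with two values. By \eqref{eq:count}, the terms of \eqref{eq:F} involving $\phi$ and $H$ count each site and each $h_S$ once, so they contribute at most $CN^d$, with $C$ independent of $n$. The remaining terms equal $-(\sigma_n+o(1))N^d$. Here $\sigma_n$ is the signed sum of the entropies of the $2^d$ boxes with sides in $\{n-1,n\}$, with a factor $-1$ for each side $n-1$.

Suppose first that $d=3$. Let $M=n(n-1)^2$ and $m=M+\lceil\log_2(3n)\rceil$. Given nonzero $\theta_1,\theta_2,\theta_3$ in the finite field $\mathbb F_{2^m}$, draw $a$ uniformly in that field and set
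\[
x_i=\operatorname{Tr}\bigl(a\,\theta_1^{i_1}\theta_2^{i_2}\theta_3^{i_3}\bigr)\in\mathbb F_2,\qquad i\in\mathbb Z^3 .
\]
This random field is translation invariant. Since the trace form is nondegenerate, the entropy of a box is $\log2$ times the rank over $\mathbb F_2$ of the monomials it indexes.

We choose $\theta$ so that the monomials are independent in each of the three boxes with one side $n$ and two sides $n-1$. Place these boxes with their lowest corner at the origin. A linear dependence is the vanishing at $\theta$ of one of fewer than $3\cdot2^M$ nonzero polynomials, each of degree at most $n-1$ in each variable. The product of all these polynomials and of $\theta_1\theta_2\theta_3$ has degree less than $3n2^M\le2^m$ in each variable. It is therefore nonzero at some point of $\mathbb F_{2^m}^3$, which we take as $\theta$.

These three boxes then have rank $M$, and the cube of side $n-1$ has rank $(n-1)^3$. Each of the three boxes with two sides $n$ has rank at most $m$, and at most the rank of the cube of side $n$. Using the latter bound for one of them and the former for the other two, we get
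\[
\frac{\sigma_n}{\log2}\ge-2m+3M-(n-1)^3=(n-1)^2-2\lceil\log_2(3n)\rceil .
\]
For $d>3$, put independent copies of this field on the parallel three-dimensional slices. The entropy of a box is multiplied by each additional side, so $\sigma_n$ is multiplied by $(n-(n-1))^{d-3}=1$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The recursion of the normalization constants, which has no effect on the beliefs of BP, governs the beliefs of GBP at weak coupling. This has led to the following results:
\begin{itemize}
\item on general families of regions, weak interactions and damping do not suffice to make GBP stable;
\item for cubic clusters in any dimension, damped GBP converges above a fixed temperature, at a rate independent of the cluster size and of the volume;
\item its limit is a strict local minimum of the Kikuchi free energy, with an error exponentially small in the side of the cube, whereas the global minimum diverges for $d\ge3$.
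\end{itemize}

The positive results are limited to high temperature, and our constant is far from the critical value of the Ising model. We do not know whether Theorem~\ref{thm:exact} extends to the whole strong mixing regime, or to ordered phases. The proofs also use two features of \eqref{eq:rule} and \eqref{eq:step}: the left-hand side contains only new messages, and damping acts on logarithms. Other variants of GBP require a separate analysis.

\appendix

\section{A bound on joint cumulants}\label{app:cumulant}

The following inequality is due to \citet[Chapter~9]{FMN}. We recall the argument, since we need it for complex variables.

\begin{lem}\label{lem:cumulant}
Let $Y_1,\ldots,Y_k$ be bounded complex random variables. Let $\Gamma$ be a graph on $\{1,\ldots,k\}$ such that two disjoint groups of variables with no edge between them are independent, and let $\tau(\Gamma)$ be its number of spanning trees. Then the joint cumulant satisfies
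\[
|\kappa(Y_1,\ldots,Y_k)|\le2^{k-1}\tau(\Gamma)\prod_{a=1}^k\|Y_a\|_\infty .
\]
\end{lem}

\begin{proof}
The cumulant is the coefficient of $t_1\cdots t_k$ in $\log\E\prod_a(1+t_aY_a)$. This expectation is the partition function of a gas of connected subsets $C$ of $\Gamma$, with weights $\E\prod_{a\in C}t_aY_a$, in which subsets that meet or are adjacent exclude each other. By the Mayer expansion, the coefficient is a sum over the partitions $\pi$ of $\{1,\ldots,k\}$ into connected subsets. The term of $\pi$ is $\prod_{C\in\pi}\E\prod_{a\in C}Y_a$ multiplied by $\sum_g(-1)^{|g|}$, where $g$ runs over the edge sets of the connected spanning subgraphs of the quotient graph $\Gamma/\pi$.

The tree-graph inequality of \citet{Pen} bounds the absolute value of the last sum by $\tau(\Gamma/\pi)$. Given $\pi$ and a spanning tree of $\Gamma/\pi$, lift the edges of this tree to marked edges of $\Gamma$, and add a spanning tree inside each block. The result is a spanning tree of $\Gamma$ with a set of marked edges, from which the original pair can be recovered. Hence $\sum_\pi\tau(\Gamma/\pi)\le2^{k-1}\tau(\Gamma)$.
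\end{proof}

\section{Proof of Lemma~\ref{lem:nonlin}}\label{app:nonlin}

We expand \eqref{eq:flux} in cumulants, in the spirit of the high temperature analysis of decimation by \citet{Isr}. The expansion can be bounded in the norm of its own argument for two reasons. Terms interact only through sites that are averaged out, which frees the weight $3$ of these sites. Moreover, once the direction is fixed, a box takes part in the averaging over one hyperplane only.

Fix the direction $f$. For a box $B$, let $W(B)$ be the set of sites of $\V$ in the hyperplane orthogonal to $f$ that contains $f(B)$. An index $\gamma=(B,S)$ is \emph{active} if $w_\gamma=|S\cap W(B)|\ge1$. Two active indices are \emph{linked}, written $\gamma\sim\gamma'$, if they have the same hyperplane $W$ and $S\cap S'\cap W\ne\emptyset$. For active indices $\gamma_a=(B_a,S_a)$, let $\tau(\gamma_1,\ldots,\gamma_k)$ be the number of spanning trees of the graph of links on $\{1,\ldots,k\}$. Let $\kappa_W$ be the joint cumulant under $\E_W$, the other variables being fixed. Define
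\begin{equation}\label{eq:N}
\mathcal N_P(v)=\sum_{k\ge2}\frac1{k!}\sum_{\gamma_1,\ldots,\gamma_k}\kappa_{W(P)}(v_{\gamma_1},\ldots,v_{\gamma_k}),
\qquad N_f(v)_{P,S}=\bigl(\mathcal N_P(v)\bigr)_S .
\end{equation}
The inner sum runs over the tuples of active indices whose graph of links is connected and whose boxes have bounding box $P$. Their common hyperplane is then $W(P)$, so $\mathcal N_P(v)$ is a function of $x_{P^f}$.

\medskip\noindent\emph{Bound on one term.}
Let $v$ be a complex array with $\|v\|_\omega\le r\le2/5$, and put $u_\gamma=3^{|S|}\omega^{\ell(B)}\|v_\gamma\|_\infty$. Consider one cumulant $\kappa$ in \eqref{eq:N}, with $W=W(P)$. Among the sites outside $W$, let $U_1$ be the set of those that belong to exactly one $S_a$, and $U_2$ the set of those that belong to several. By multilinearity, $\E_i\kappa=0$ for $i\in U_1$. Hence $\kappa_S$ vanishes unless $U_1\subseteq S\subseteq U_1\cup U_2$, and in that case $\|\kappa_S\|_\infty\le2^{|S\cap U_2|}\|\kappa\|_\infty$. Therefore
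\[
\sum_S3^{|S|}\|\kappa_S\|_\infty\le3^{|U_1|}7^{|U_2|}\|\kappa\|_\infty\le\|\kappa\|_\infty\prod_a3^{|S_a\setminus W|}.
\]
The boxes $B_a$ form a connected overlapping family, so $\ell(P)\le\sum_a\ell(B_a)$. Lemma~\ref{lem:cumulant}, applied for each value of the variables outside $W$, now gives
\begin{equation}\label{eq:term}
\omega^{\ell(P)}\sum_S3^{|S|}\|\kappa_S\|_\infty\le2^{k-1}\tau(\gamma_1,\ldots,\gamma_k)\prod_a3^{-w_{\gamma_a}}u_{\gamma_a}.
\end{equation}

\medskip\noindent\emph{Sum over the tuples.}
Fix a site $i$. A tuple contributes to a component $S\ni i$ only if $i\in S_a$ for some $a$. By symmetry we may take $a=1$, at the price of a factor $k$. By \eqref{eq:term}, the sum attached to $i$ in $\|N_f(v)\|_\omega$ is at most
\begin{equation}\label{eq:root}
\sum_{\gamma=(B,S)\text{ active},\ S\ni i}3^{-w_\gamma}u_\gamma\bigl(\Theta(\gamma)-1\bigr),
\end{equation}
where
\[
\Theta(\gamma)=1+\sum_{k\ge2}\frac1{(k-1)!}\sum_{\gamma_2,\ldots,\gamma_k}\tau(\gamma,\gamma_2,\ldots,\gamma_k)\prod_{a=2}^k2\cdot3^{-w_{\gamma_a}}u_{\gamma_a}.
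\]
This is a generating function of labeled trees rooted at $\gamma$. Its restrictions $\Theta_m$ to trees of depth at most $m$ increase to $\Theta$, and they satisfy
\[
\Theta_0=1,\qquad
\Theta_{m+1}(\gamma)=\exp\sum_{\gamma'\sim\gamma}2\cdot3^{-w_{\gamma'}}u_{\gamma'}\,\Theta_m(\gamma').
\]
We check by induction that $\Theta_m(\gamma)\le e^{rw_\gamma}$. Since $e^r\le3/2$ and $w_{\gamma'}\ge1$, the hypothesis at rank $m$ gives $2\cdot3^{-w_{\gamma'}}\Theta_m(\gamma')\le1$. Each $\gamma'\sim\gamma$ contains one of the $w_\gamma$ sites of $S\cap W$, so $\sum_{\gamma'\sim\gamma}u_{\gamma'}\le rw_\gamma$, which proves the bound at rank $m+1$.

For an integer $w\ge1$, one has $3^{-w}(e^{rw}-1)\le rw2^{-w}\le r/2$. The sum \eqref{eq:root} is thus at most $r^2/2$. Since there are finitely many roots $\gamma$, the same estimate shows that the series \eqref{eq:N} converges absolutely. Hence $N_f$ is holomorphic in the complex ball of radius $2/5$, where $\|N_f(v)\|_\omega\le\|v\|_\omega^2/2$. For $\|v\|_\omega\le r\le1/5$, Cauchy's estimate on circles of radius $r$ bounds the norm of $DN_f(v)$ by $(2r)^2/(2r)=2r$. This gives the Lipschitz bound.

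\medskip\noindent\emph{Identification of the fluxes.}
Let $v$ be real, with $\|v\|_\omega\le1/5$. Consider an arc $P\to R=P^f$, and let $W=W(P)$. The boxes on the right of \eqref{eq:flux} are the $B\subseteq P$ with $W(B)=W$, and the sums below run over these boxes and their indices. The inactive terms, those with $S\subseteq B^f$, do not depend on $x_W$ and come out of the average.

The active terms have zero mean under $\E_W$, and the cumulant of a disconnected tuple vanishes. The Taylor series at $z=0$ of
\[
\log\E_W\exp\Bigl(z\sum_{\gamma\text{ active}}v_\gamma\Bigr)
\]
is therefore $\sum_B\mathcal N_B(zv)$. This series converges for $|z|<2$, and its exponential agrees with the expectation on that disc by analytic continuation. At $z=1$ we find that, up to a constant, the right-hand side of \eqref{eq:flux} equals
\[
\sum_{B\subseteq P,\ B\not\subseteq R}\Bigl(\sum_{\emptyset\ne S\subseteq B^f}v_{B,S}+\mathcal N_B(v)\Bigr).
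\]
The terms with $B^f=\emptyset$ are constant. By \eqref{eq:boxes}, the others are indexed by the arcs of $I(R)\setminus I(P)$, and each of them depends only on its arc $B\to B^f$. Since the system \eqref{eq:flux} is triangular, the term of $B$ equals $j_{B\to B^f}$ up to a constant. \qed

\begin{thebibliography}{99}

\bibitem[An(1988)]{An}
G.~An. A note on the cluster variation method. \emph{J. Stat. Phys.}, 52:727--734, 1988.

\bibitem[arXiv:2612.15298(2026)]{Had}
A universal cluster variation solver in the Hadamard basis: controlled accuracy for the Ising model in two and three dimensions. Preprint arXiv:2612.15298, 2026.

\bibitem[Dom\'{\i}nguez et~al.(2011)]{Dom}
E.~Dom\'{\i}nguez, A.~Lage-Castellanos, R.~Mulet, F.~Ricci-Tersenghi, and T.~Rizzo. Characterizing and improving generalized belief propagation algorithms on the 2D Edwards--Anderson model. \emph{J. Stat. Mech.}, P12007, 2011.

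\bibitem[F\'eray et~al.(2016)]{FMN}
V.~F\'eray, P.-L. M\'eliot, and A.~Nikeghbali. \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}. Springer, 2016.

\bibitem[Heskes(2006)]{Hes}
T.~Heskes. Convexity arguments for efficient minimization of the Bethe and Kikuchi free energies. \emph{J. Artif. Intell. Res.}, 26:153--190, 2006.

\bibitem[Ihler et~al.(2005)]{Ihler}
A.~Ihler, J.~Fisher, and A.~Willsky. Loopy belief propagation: convergence and effects of message errors. \emph{J. Mach. Learn. Res.}, 6:905--936, 2005.

\bibitem[Israel(1981)]{Isr}
R.~B. Israel. Banach algebras and Kadanoff transformations. In \emph{Random Fields (Esztergom, 1979)}. North-Holland, 1981.

\bibitem[Kikuchi(1951)]{Kik}
R.~Kikuchi. A theory of cooperative phenomena. \emph{Phys. Rev.}, 81:988--1003, 1951.

\bibitem[Kikuchi and Brush(1967)]{KiBr}
R.~Kikuchi and S.~G. Brush. Improvement of the cluster-variation method. \emph{J. Chem. Phys.}, 47:195--203, 1967.

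\bibitem[Martin et~al.(2011)]{MLF}
V.~Martin, J.-M. Lasgouttes, and C.~Furtlehner. The role of normalization in the belief propagation algorithm. arXiv preprint, January 2011.

\bibitem[Meltzer et~al.(2009)]{Mel}
T.~Meltzer, A.~Globerson, and Y.~Weiss. Convergent message passing algorithms: a unifying view. In \emph{UAI}, 2009.

\bibitem[Mooij and Kappen(2007)]{MoKa}
J.~M. Mooij and H.~J. Kappen. Sufficient conditions for convergence of the sum-product algorithm. \emph{IEEE Trans. Inform. Theory}, 53:4422--4437, 2007.

\bibitem[Pelizzola(2005)]{Pel}
A.~Pelizzola. Cluster variation method in statistical physics and probabilistic graphical models. \emph{J. Phys. A}, 38:R309--R339, 2005.

\bibitem[Peltre(2020)]{Peltre}
O.~Peltre. \emph{Message-Passing Algorithms and Homology}. PhD thesis, Universit\'e de Paris, 2020.

\bibitem[Penrose(1967)]{Pen}
O.~Penrose. Convergence of fugacity expansions for classical systems. In \emph{Statistical Mechanics: Foundations and Applications}. Benjamin, 1967.

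\bibitem[Schlijper(1983)]{Sch}
A.~G. Schlijper. Convergence of the cluster-variation method in the thermodynamic limit. \emph{Phys. Rev. B}, 27:6841--6848, 1983.

\bibitem[Tatikonda and Jordan(2002)]{TaJo}
S.~Tatikonda and M.~Jordan. Loopy belief propagation and Gibbs measures. In \emph{UAI}, 2002.

\bibitem[Tindall et~al.(2026)]{TSK}
J.~Tindall, G.~M. Sommers, and H.~Kappen. Contracting tensor networks with generalized belief propagation. Preprint arXiv:2604.24760, 2026.

\bibitem[Wang and Zhou(2013)]{WaZh}
C.~Wang and H.-J. Zhou. Simplifying generalized belief propagation on redundant region graphs. \emph{J. Phys.: Conf. Ser.}, 473:012004, 2013.

\bibitem[Yedidia et~al.(2001)]{YFW1}
J.~S. Yedidia, W.~T. Freeman, and Y.~Weiss. Generalized belief propagation. In \emph{Advances in Neural Information Processing Systems}, volume~13, 2001.

\bibitem[Yedidia et~al.(2005)]{YFW2}
J.~S. Yedidia, W.~T. Freeman, and Y.~Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. \emph{IEEE Trans. Inform. Theory}, 51:2282--2312, 2005.

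\end{thebibliography}
\end{document}
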